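# MATCHED MOMENTS, DIVERGENT ITERATES: THE CRITICAL DIMENSION OF ZEROTH-ORDER ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence guarantees for zeroth-order (ZO) gradient descent use only a few moments of the query law. We determine when such information guarantees that ZO-Adam converges. For nondegenerate sub-Gaussian laws that match the Gaussian or uniform spherical law through degree $K$, there is a critical dimension of order $(1-\beta_2)^{-2\lfloor (K+2)/4\rfloor}$ as $\beta_2\to1$. Below it, every such law finds approximate stationary points of every smooth objective that is bounded below. Above it, a single such law makes ZO-Adam diverge on every strongly convex objective of bounded condition number. Divergence occurs from an open set of initial points, with exact function values and arbitrarily small steps. No finite $K$ suffices in all dimensions at any fixed $\beta_2$. On separable data, a matched law steers the classifier arbitrarily close to any sufficiently spread-out direction, almost surely and from every initialization. The cause is a *skew drift* that is small in each coordinate and accumulates across coordinates. Random sign flips of the query remove it and restore convergence in every dimension, at a dimension-independent $\beta_2$.

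## 1 INTRODUCTION

The analysis of ZO gradient descent needs little from a query law: an unbiased estimator and a bound on its second moment (Nesterov & Spokoiny, 2017; Ghadimi & Lan, 2013). Query laws are therefore designed through their moments (Ma & Huang, 2025) and then used with other optimizers, including Adam (Chen et al., 2019; Malladi et al., 2023).

Anonymous (2026) showed that matched moments do not determine Adam's mean update. That result is local and fixes the dimension. Its differences vanish as $\delta=1-\beta_2\to0$, and its main example has a gap of about $10^{-6}$ at $\beta_2=0.999$. It leaves open whether unmatched information can change the outcome of training.

A simple example suggests that the answer depends on the dimension. Let the query $v$ have i.i.d. standardized coordinates with third moment $\mathfrak s\ne0$, and let the gradient be $e_1$. For $j\ge2$ the estimate $v_jv_1$ has mean zero. Adam's denominator damps its large values, which lie mostly on one side, so the mean update is $-\frac12\mathfrak s^2\delta+O(\delta^{3/2})$ (Lemma 8). This happens in $d-1$ coordinates at once. The resulting vector has length of order $\delta\sqrt d$, while the useful update has length of order one.

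This leads us to ask: *how many matched moments guarantee that ZO-Adam converges in dimension $d$, and what can happen with fewer?* For laws matched through degree $K$, we prove that the transition occurs at

$$d_{\rm crit}\asymp\delta^{-2m},\qquad m=\Big\lfloor\frac{K+2}{4}\Big\rfloor .$$

**Contributions. A sharp critical dimension.** Below $d_{\rm crit}$, every matched law converges on smooth nonconvex objectives. Above it, one matched law diverges on all well-conditioned strongly convex objectives, including $\frac12\|w\|^2$ (Theorem 1). Both statements concern the actual stochastic iterates, with momentum, bias corrections and finite differences.

**Control of the learned classifier.** On separable data, the information that moments leave free can select almost any direction, including one that misclassifies every training point (Theorem 3).

**A condition that works in every dimension.** Sign-symmetric laws have no critical dimension. Among laws with i.i.d. coordinates, they are the only ones with this property (Theorem 4).

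## 2 RELATED WORK

**ZO estimation and adaptivity.** Existing guarantees allow noisy objectives and treat an AMSGrad-type update (Chen et al., 2019), a memory that grows with the target accuracy (Shu et al., 2025), or a scalar denominator (Dbouk et al., 2026). They use the standard symmetric query laws. Dbouk et al. argue that coordinate adaptivity fades in high dimension because the estimator's second moments become homogeneous. Our divergent laws have those same second moments, so homogeneity alone is insufficient. Asymmetric queries have been proposed for stochastic approximation (Prashanth et al., 2017).

**Adaptive dynamics.** Reddi et al. (2018) showed that skewed gradients can defeat Adam. Zhang et al. (2022; 2026) give convergence and divergence regions for finite sums. Dereich & Jentzen (2024) introduced Adam's stationary vector field. Dereich et al. (2025) prove that, for a quadratic with two-point data, Adam finds the minimizer exactly when the data are symmetric. In our setting the objective is noiseless, the tail constants do not depend on $d$ or $\delta$, and arbitrarily many moments are prescribed. Our convergence proof adapts the lag-by-lag conditioning of Défossez et al. (2022). It also uses the observation that symmetric noise preserves descent under clipping (Chen et al., 2020).

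**Implicit bias.** On separable data, gradient descent maximizes the Euclidean margin (Soudry et al., 2018) and full-batch Adam maximizes the $\ell_\infty$ margin (Zhang et al., 2024). Per-sample Adam can depart from the latter (Baek et al., 2026). We fix the data and the optimizer and vary only the query law.

**Moment information.** The closest work is Anonymous (2026). We take from it the study of the response over a matched class, the use of planar harmonics to preserve moments, and the Stieltjes representation of Adam's kernel. Hiding a direction behind matched Gaussian moments is familiar from Diakonikolas et al. (2017). Our construction uses one hidden direction to synchronize the skewness of all coordinates.

## 3 PROBLEM SETUP

We define the algorithm, its mean response, and the class of laws that share the supplied moments.

**Model and recursion.** Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable, and let $v_0,v_1,\dots$ be i.i.d. with law $D$. Each step uses two function values:

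$$g_t=v_t\,\frac{f(w_t+\mu_tv_t)-f(w_t-\mu_tv_t)}{2\mu_t},\tag{1}$$

with $g_t=v_tv_t^\top\nabla f(w_t)$ if $\mu_t=0$. Assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. Put $\gamma_k=(1-\beta_1)\beta_1^k$ and $\omega_k=\delta\beta_2^k$. Adam (Kingma & Ba, 2015) computes

$$M_t=\sum_{k=0}^t\gamma_kg_{t-k},\qquad V_t=\sum_{k=0}^t\omega_kg_{t-k}^{2},\tag{2}$$

$$w_{t+1}=w_t-\eta_tU_t,\qquad U_t=\frac{M_t/(1-\beta_1^{t+1})}{\sqrt{V_t/(1-\beta_2^{t+1})}+\epsilon_t}.\tag{3}$$

Operations act on each coordinate, and $0/0=0$. The schedules are deterministic, with $\mu_t,\epsilon_t\ge0$. Steps are positive and nonincreasing, with $S_t=\sum_{s<t}\eta_s\to\infty$. Write $\tau_\zeta=\inf\{t:\|\nabla f(w_t)\|\le\zeta\}$.

**Response.** For a unit vector $u$, let $X_j=v_jv^\top u$, and let $X_{j,0},X_{j,1},\dots$ be independent copies. The stationary mean update at zero stabilizer is

$$H_{D,j}(u)=\mathbb E\,\frac{\sum_{k\ge0}\gamma_kX_{j,k}}{\big(\sum_{k\ge0}\omega_kX_{j,k}^2\big)^{1/2}}.\tag{4}$$

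When the gradient points along $u$, the iterates move on average along $-H_D(u)$.

**Available information.** Fix $\Lambda\ge2$. A law is *regular* if, for all $x\in\mathbb R^d$, all unit $u$ and all $j$,

$$\mathbb Evv^\top=I,\qquad \mathbb Ee^{x^\top v}\le e^{\Lambda\|x\|^2},\qquad \mathbb E[v_j^2(v^\top u)^2]\ge1/\Lambda .\tag{5}$$

Let the reference $D^\circ$ be either $N(0,I_d)$ or the uniform law on $\|v\|^2=d$. The class $\mathcal C_K$ consists of the regular laws whose moments of degree at most $K$ equal those of $D^\circ$. For $K\ge4$, the last condition in (5) is automatic. All members then share the zero-radius estimator's mean, covariance and mean-squared error.

**Escape.** Let $\mathcal S_\kappa$ be the set of $L$-smooth, $\sigma$-strongly convex functions with $L/\sigma\le\kappa$. We say that ZO-Adam *escapes* on $f$ from $w_0$ if there is $\zeta>0$ with the following property. For every $p>0$ there is $\theta>0$ such that all schedules with $\eta_t,\mu_t,\epsilon_t\le\theta$ satisfy

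$$\Pr\big(\tau_\zeta=\infty\ \text{ and }\ f(w_t)\to\infty\big)\ge1-p .$$

Thus decreasing the step size does not prevent escape.

## 4 WHEN DO MATCHED MOMENTS GUARANTEE CONVERGENCE?

We first isolate the part of the response that can oppose descent. We then locate the dimension at which it dominates, describe its effect on classification, and show how to remove it.

### 4.1 Skew drift

Separating one lag at a time in (4) gives $H_{D,j}(u)=\mathbb EG_j(X_j)$, where

$$G_j(x)=\sum_{k\ge0}\gamma_k\,\mathbb E\frac{x}{\sqrt{R_{j,k}+\omega_kx^2}},\qquad R_{j,k}=\sum_{l\ne k}\omega_lX_{j,l}^2.\tag{6}$$

The function $G_j$ is odd and increasing. Write $X_j=u_jv_j^2+Z_j$, with $Z_j=v_j\sum_{i\ne j}u_iv_i$. Then

$$H_{D,j}(u)=\underbrace{\mathbb E[G_j(X_j)-G_j(Z_j)]}_{\text{has the sign of }u_j}+\underbrace{\mathbb EG_j(Z_j)}_{\text{skew drift}}.\tag{7}$$

Call $D$ *$m$-balanced* if $\mathbb EZ_j^k=0$ for all $j$, all $u$ and all odd $k\le2m-1$. Since $Z_j^k$ has degree $2k$ in $v$, matching $D^\circ$ through degree $4m-2$ implies this property.

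For an $m$-balanced law, the skew drift is $O(\delta^m)$ in each coordinate. It carries no factor $u_j$, so its Euclidean length can be of order $\delta^m\sqrt d$. The first term of (7) has length of order one.

### 4.2 The critical dimension

Put $\bar d=d+\sqrt d\,\delta^{-3/2}\log(d/\delta)$. Note that $\bar d=O(d+\delta^{-4})$.

**Theorem 1 (Critical dimension).** *Fix $K\ge2$, $\Lambda\ge2$, $\beta_1\in[0,1)$ and $\kappa\ge1$, and let $m=\lfloor(K+2)/4\rfloor$. There are $c,C,\delta_0>0$, depending only on these parameters, with the following properties.*

*(i) Let $\delta\le\delta_0$, $d\le c\,\delta^{-2m}$ and $D\in\mathcal C_K$. Let $f$ be $L$-smooth with $\Delta=f(w_0)-\inf f<\infty$, and let $\zeta>0$. If*

$$\eta_t\equiv\eta\le\frac{c\,\zeta}{L\bar d},\qquad\mu_t\le\frac{\eta}{\sqrt d},\qquad\epsilon_t\le\zeta,\tag{8}$$

*then*

$$\mathbb E\tau_\zeta\le\frac{C\Delta}{\eta\zeta}.\tag{9}$$

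*(ii) Let $\delta\le\delta_0$ and $d\ge C\delta^{-2m}$. There is one law $D\in\mathcal C_K$ under which ZO-Adam escapes on every $f\in\mathcal S_\kappa$, from every point of the nonempty open set*

$$\{w:\mathbf 1^\top\nabla f(w)>\sqrt d\,\|\nabla f(w)\|/(2\kappa)\}.$$

*Moreover, for every $f\in\mathcal S_\kappa$ and every $w_0$ other than its minimizer, ZO-Adam escapes under some law in $\mathcal C_K$.*

*(iii) For every $\beta_2\in(\beta_1^2,1)$, the conclusions of (ii) hold in all sufficiently large dimensions.*

*The laws in (ii) and (iii) have densities with respect to $D^\circ$.*

**What changes at the threshold?** The largest step in (8) gives $O(\bar dL\Delta/\zeta^2)$ expected function evaluations. For $K\ge6$ and $d\asymp\delta^{-2m}$, this is the $O(dL\Delta/\zeta^2)$ rate of ZO gradient descent. A constant-factor increase in dimension therefore takes the worst case from that rate to divergence.

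Matching the usual estimator summaries corresponds to $K=4$ and protects dimensions up to order $\delta^{-2}$. The protected range grows by a factor of order $\delta^{-2}$ at $K=6,10,14,\dots$, and at no other degree. ZO gradient descent has no such transition. On a quadratic, its iterates have the same mean and covariance under every law in $\mathcal C_4$.

**An attaining law.** The divergence results come from prescribing the direction of the response. For a unit vector $h$ and $0<\alpha\le1/4$, define the convex cone

$$\mathcal K(h,\alpha)=\{x:\|x-sh\|\le\alpha s\ \text{ for some }s>0\}.$$

**Proposition 2 (Prescribed response).** *Fix $K\ge2$, $0<\alpha\le1/4$ and $\beta_1^2<\beta_2<1$. There is $h_*>0$, independent of $d$, such that for all unit vectors $e,h$ with $\|h\|_\infty\le h_*$, some $D\in\mathcal C_K$ with a density relative to $D^\circ$ satisfies*

$$H_D(u)\in\mathcal K(h,\alpha)\quad\text{for all unit }u\text{ with }e^\top u\ge\alpha.\tag{10}$$

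*For $\delta\le\delta_0$ one can take $h_*=c\,\delta^m$, where $c$ and $\delta_0$ depend only on $K,\alpha,\beta_1$.*

To construct $D$, choose uniformly a collection $\pi$ of $\lfloor d/2\rfloor$ disjoint index pairs that covers index 1. Let $j'$ be the partner of $j$, and write $(y_j,y_{j'})=r_j(\cos\phi_j,\sin\phi_j)$. Fix an odd $N\ge3$, a frequency $\ell\in\{1,N\}$, an amplitude $\vartheta\in(0,1)$ and a vector $b\in[-1,1]^d$. Given $\pi$, draw $y$ with density

$$\prod_{\{j,j'\}\in\pi,\ 1\notin\{j,j'\}}\Big[1+\frac\vartheta2\cos(\ell\phi_1)\big(b_j\cos N\phi_j+b_{j'}\cos N\phi_{j'}\big)\Big]\tag{11}$$

relative to $D^\circ$. Finally, apply the reflection that sends $e_1$ to $e$.

The single angle $\phi_1$ sets the sign of the skewness in every other plane. A polynomial detects this only if it resolves harmonics in two planes at once, which requires degree $N+\ell$. The choice $N=\ell=2m+1$ matches moments through degree $4m+1$ and leaves a drift of order $\delta^m$ along $b$.

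**Relation to local prediction.** With the spherical reference, these laws give the reference value to every degree-$4m$ polynomial reading of Anonymous (2026). The skew drift has the order of that paper's $O(\delta^m)$ remainder, whose constant depends on $d$. Theorem 1 shows that a term of this order decides convergence.

### 4.3 Steering on separable data

Let $f(w)=\sum_i\varphi(z_i^\top w)$ be a finite sum, where $\varphi(s)=e^{-s}$ or $\varphi(s)=\log(1+e^{-s})$. Suppose $\|z_i\|\le1$ and $z_i^\top w^\circ\ge\alpha$ for some unit vector $w^\circ$. As in Zhang et al. (2024), we set the stabilizer to zero.

**Theorem 3 (Steering the classifier).** *Fix $K,\alpha,\beta_1,\beta_2$ and $h_*$ as in Proposition 2. For every unit $h$ with $\|h\|_\infty\le h_*$ there is $D\in\mathcal C_K$, depending on the data only through $w^\circ$, with the following property. For every $w_0$ and all schedules with $\eta_t\to0$, $\mu_t\to0$ and $\epsilon_t=0$, almost surely*

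$$\|w_t\|\to\infty,\qquad\limsup_{t\to\infty}\Big\|\frac{w_t}{\|w_t\|}-h\Big\|\le2\alpha .$$

A uniformly random unit vector has $\|h\|_\infty=O(\sqrt{\log d/d})$ with high probability. The permitted targets therefore fill all but a vanishing fraction of the sphere as $d\to\infty$.

The target need not separate the data. If $\|w^\circ\|_\infty\le h_*$ and the margin of $w^\circ$ exceeds $2\alpha$, then $h=-w^\circ$ makes every training point eventually misclassified.

### 4.4 Sign symmetry and independent coordinates

A law is *sign-symmetric* if flipping the sign of any one coordinate preserves it. Then $Z_j$ is symmetric, and the skew drift in (7) is zero.

**Theorem 4 (Symmetry removes the threshold).** *Fix $\beta_1$ and $\Lambda$.*

*(a) There are $c,C,\delta_0>0$ such that (8) implies (9) for every $\delta\le\delta_0$, every dimension and every regular sign-symmetric law.*

*(b) Let the coordinates of $v$ be i.i.d. copies of an asymmetric variable $\xi$ with mean zero, variance one and $\mathbb Ee^{s\xi}\le e^{\Lambda s^2}$. Let $2m+1$ be the order of its first nonzero odd moment. There are $c,C,\delta_0>0$, depending also on the law of $\xi$, such that the following holds for $\delta\le\delta_0$. If $d\le c\,\delta^{-2m}$, then (8) implies (9). If $d\ge C\delta^{-2m}$, then ZO-Adam escapes on some strongly convex quadratic.*

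Part (a) covers Gaussian, spherical and Rademacher queries. It also repairs any regular law: multiply the coordinates of each query by independent random signs. This uses no additional function values and preserves regularity and membership in $\mathcal C_K$. Part (b) shows that divergence does not require a specially designed law. Every asymmetric standardized Bernoulli law has critical dimension of order $\delta^{-2}$.

## 5 CONCLUSION

Moments through degree $K$ guarantee convergence of ZO-Adam up to dimension of order $(1-\beta_2)^{-2\lfloor(K+2)/4\rfloor}$, and no further. Beyond that scale, the unmatched part of the query law can reverse descent and select the classifier. Sign symmetry gives a guarantee in every dimension.

The results concern one direction per step and exact function values. We do not optimize the constants or the second term of $\bar d$, so we make no claim about a particular model size. On strongly convex objectives, the single law of Theorem 1(ii) is shown to diverge from an open set of initial points, not from all of them.

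## REPRODUCIBILITY STATEMENT

All theorems are proved in Appendices A–D. No claim depends on numerical computation.

## A CORE ESTIMATES: KERNEL, DRIFT, AND DENOMINATORS

### A.1 Proof guide and common notation

This appendix collects scalar estimates. Appendix B proves the convergence statements, and Appendix C proves Proposition 2. Appendix D passes from the response to the iterates and proves divergence and steering.

Constants $c,C$ may change between lines. In Appendices A–C they do not depend on $d$, and they depend on $\delta$ only in the fixed-memory case of Appendix C. By (5), unit linear forms in $v$ have bounded moments of every fixed order.

Write $a_t=\nabla f(w_t)$, $A_t=\|a_t\|$ and $\mathcal F_t=\sigma(v_0,\dots,v_{t-1})$. The update has the form

$$U_t=\varrho_t\frac{M_t}{\sqrt{V_t}+\lambda_t},\qquad\varrho_t=\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}},\qquad0\le\lambda_t\le\epsilon_t .$$

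Since $|g_{t-k,j}|\le\sqrt{V_{t,j}/\omega_k}$,

$$|U_{t,j}|\le B:=\frac1{1-\beta_1}\sum_{k\ge0}\frac{\gamma_k}{\sqrt{\omega_k}}=\frac{1}{\sqrt\delta\,(1-\beta_1/\sqrt{\beta_2})}.\tag{12}$$

For a function $G$ and an odd integer $N$, put

$$\widehat G_N(x)=\frac1{2\pi}\int_0^{2\pi}G(x\cos\phi)\cos N\phi\,d\phi .$$

### A.2 The scalar kernel

**Lemma 5 (Kernel).** *Let $G(x)=x/(\sqrt{R+\omega x^2}+\lambda)$, with $R,\omega>0$ and $\lambda\ge0$.*

*(a) We have $0<G'\le R^{-1/2}$. If $\omega x^2\le R$, then $G'(x)\ge1/[3(\sqrt R+\lambda)]$.*

*(b) $G(x)$ differs from its Taylor polynomial of degree $2i-1$ at zero by at most $\omega^iR^{-i-1/2}|x|^{2i+1}$.*

*(c) For odd $N$ and $x\ne0$, we have $(-1)^{(N-1)/2}\,x\,\widehat G_N(x)>0$.*

*Proof.* With $y=R+\omega x^2$, we have $G'=(R/\sqrt y+\lambda)/(\sqrt y+\lambda)^2$, which gives (a). The Stieltjes formula for $1/(\sqrt y+\lambda)$ gives

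$$G(x)=\int_0^\infty\frac{x}{R+s+\omega x^2}\,\frac{\sqrt s\,ds}{\pi(s+\lambda^2)}.$$

Expand the first fraction geometrically in $\omega x^2/(R+s)$. The remainder after $i$ terms is at most $(\omega x^2/R)^i|x|/(R+s)$ in absolute value. Integration gives (b).

For $x>0$, the same formula expresses $G(x\cos\phi)$ as a positive mixture, over $0<r<1$, of the functions

$$\frac{(r+r^{-1})\cos\phi}{(r^{-1}-r)^2+4\cos^2\phi}=\operatorname{Re}\frac{re^{\mathrm i\phi}}{1+r^2e^{2\mathrm i\phi}}=\sum_{k\ge0}(-1)^kr^{2k+1}\cos(2k+1)\phi .$$

This proves (c) for $x>0$. The case $x<0$ follows because $G$ is odd. □

**Lemma 6 (One-query drift).** *Let $D$ be regular and $m$-balanced, let $\|a\|\le2$, and let $G$ be as in Lemma 5. Then*

$$a_j\,\mathbb EG(v_jv^\top a)\ge\frac{a_j^2\,\mathbf 1\{R\ge C\omega\}}{6(\sqrt R+\lambda)}-C|a_j|\,\omega^mR^{-m-1/2}.$$

*If $D$ is sign-symmetric, the last term can be omitted.*

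*Proof.* Write $v_jv^\top a=Z+a_jv_j^2$. Then

$$a_j[G(Z+a_jv_j^2)-G(Z)]=a_j^2v_j^2\int_0^1G'(Z+sa_jv_j^2)\,ds\ge0 .$$

By regularity there is $C_1$ with $\mathbb E[v_j^2;\,|Z|+2v_j^2\le C_1]\ge1/2$. If $R\ge C_1^2\omega$, Lemma 5(a) gives the first term.

Odd polynomials in $Z$ of degree at most $2m-1$ have mean zero. Lemma 5(b) therefore gives $|\mathbb EG(Z)|\le C\omega^mR^{-m-1/2}$. If $Z$ is symmetric, then $\mathbb EG(Z)=0$. □

### A.3 Denominators and the long-memory expansion

**Lemma 7 (Lower tails).** *Let $V=\sum_k\omega_kx_{t-k}^2$ for an adapted scalar sequence, and let $I\in\mathbb N\cup\{\infty\}$. Suppose the latest $I\lceil1/\delta\rceil$ inputs have conditional second moments bounded below and conditional fourth moments bounded above by positive constants. For $\delta\le1/2$ and integers $1\le i\le I$,*

$$\Pr(V<ce^{-3i})\le e^{-ci/\delta}.$$

*Hence $\mathbb E[V^{-p};\,V\ge ce^{-3I}]\le C_p$ for each fixed $p>0$ and all sufficiently small $\delta$.*

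*Proof.* By the Paley–Zygmund inequality, each of these inputs satisfies $x^2\ge s_0$ with conditional probability at least $p_0$, for constants $s_0,p_0>0$. Put $l=i\lceil1/\delta\rceil$. By the Azuma–Hoeffding inequality, at least $p_0l/2$ of the latest $l$ inputs do so, except with probability $e^{-p_0^2l/2}$. In that case

$$V\ge\tfrac12s_0p_0\,\delta l\,\beta_2^l\ge\tfrac12s_0p_0e^{-3i}.$$

The truncated negative moment is at most $C_p(1+\sum_{i\ge1}e^{3pi-ci/\delta})$. □

**Lemma 8 (Long-memory expansion).** *Let $D$ be regular, $N=2m+1$ and $\nu_j=\mathbb EX_j^2$. For sufficiently small $\delta$, the function $G_j$ in (6) is $C$-Lipschitz. There is an odd polynomial $P_j$ of degree less than $N$ such that*

$$\Big|G_j(x)-P_j(x)-\binom{-1/2}{m}\delta^m\nu_j^{-N/2}x^N\Big|\le C\delta^{m+1/2}(1+|x|^{N+2}).$$

*Proof.* Each $R_{j,k}$ stochastically dominates $\beta_2\sum_l\omega_lX_{j,l}^2$. Lemma 7 with $I=\infty$ bounds its negative moments uniformly in $k$. Lemma 5(a) then gives the Lipschitz bound.

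Independence gives $\|R_{j,k}-\nu_j\|_{L^2}\le C\sqrt\delta$. By the mean value theorem and Cauchy–Schwarz, $\mathbb ER_{j,k}^{-N/2}=\nu_j^{-N/2}+O(\sqrt\delta)$. Apply Lemma 5(b) with $i=m+1$ and $\lambda=0$ to each term of (6). The remainder is $O(\delta^{m+1}|x|^{N+2})$, and the coefficient of $x^N$ is

$$\binom{-1/2}{m}\sum_k\gamma_k\omega_k^m\,\mathbb ER_{j,k}^{-N/2}.$$

Finally, $\sum_k\gamma_k\omega_k^m=\delta^m(1+O(\delta))$. □

## B PROOF OF CONVERGENCE BELOW THE THRESHOLD

**Proposition 9.** *Fix $m,\Lambda,\beta_1$. There are $c_0,c_1,C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $D$ be regular. Suppose that $D$ is sign-symmetric, or that it is $m$-balanced and $d\delta^{2m}\le c_0$. Then (8), with $c=c_1$, implies (9).*

This proves Theorem 1(i), since $K\ge4m-2$, and it proves Theorem 4(a).

*Proof.* The constants $c,C$ below do not depend on $c_0,c_1,\delta_0$ once these are small. Assume $\beta_2\ge\max\{1/2,\sqrt{\beta_1}\}$. Then

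$$B\le C\delta^{-1/2},\qquad\sum_k\gamma_k(k+1)^2\beta_2^{-k}\le C.\tag{13}$$

Put $Q=d/\delta$, $I=\lceil8\log Q\rceil$ and $n=I\lceil1/\delta\rceil$, so that $\beta_2^n\le Q^{-8}$. By (8) and (12),

$$L\|w_s-w_t\|\le2nL\eta B\sqrt d\le Cc_1\zeta\le\zeta/2\qquad\text{if }|s-t|\le2n.\tag{14}$$

Fix $t$ and set $T=t+2n$. In Steps 1–3 we condition on $\mathcal F_t$ and work on $\{t<\tau_\zeta\}$. Dividing $f$, $L$, $\zeta$ and the stabilizers by $A_t$ leaves the updates unchanged. We may therefore assume $A_t=1$, $\lambda_s\le\zeta\le1$ and $L\eta\le c_1/d$.

For $t\le s\le T$, (14) gives $1/2\le A_s\le3/2$. The finite-difference error in coordinate $j$ is at most $L\mu_s|v_{s,j}|\|v_s\|^2/2$. Hence, also conditionally on $\mathcal F_s$,

$$\|g_{s,j}-v_{s,j}v_s^\top a_s\|_{L^p}\le C_p\,c_1d^{-1/2}.\tag{15}$$

**Step 1: size of the updates.** By (5) and (15), Lemma 7 applies to $V_{i,j}$ for $t+n\le i\le T$. Let $\mathcal E_{i,j}=\{V_{i,j}\ge ce^{-3I}\}$. For small $\delta_0$,

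$$\Pr(\mathcal E_{i,j}^c)\le Q^{-8},\qquad\mathbb E[V_{i,j}^{-p};\mathcal E_{i,j}]\le C\quad(0<p\le2m+4).\tag{16}$$

For a lag $k<n$, use Hölder's inequality on $\mathcal E_{i,j}$ and the bound $\omega_k^{-1/2}$ on its complement. This gives

$$\Big\|\frac{g_{i-k,j}}{\sqrt{V_{i,j}}+\lambda_i}\Big\|_{L^2}\le C\beta_2^{-k/2}.\tag{17}$$

The lags $k\ge n$ contribute at most $C\sum_{k\ge n}\gamma_k\omega_k^{-1/2}\le CQ^{-7}$ to each coordinate of $U_i$. Therefore

$$\mathbb E\|U_i\|^2\le Cd\qquad(t+n\le i\le T).\tag{18}$$

**Step 2: freezing one lag.** Fix $k<n$ and put $s=T-k$. The denominator at time $T$ depends on $v_s$ through later iterates. To remove this dependence, set $\tilde g_i=v_iv_i^\top a_s$ for $s\le i\le T$, and define

$$R_j=\beta_2^{k+1}V_{s-1,j}+\sum_{l<k}\omega_l\tilde g_{T-l,j}^2,\qquad\tilde V_j=R_j+\omega_k\tilde g_{s,j}^2,$$

$$F_j=\frac{g_{s,j}}{\sqrt{V_{T,j}}+\lambda_T},\qquad\tilde F_j=\frac{\tilde g_{s,j}\,\mathbf 1_{\mathcal E_{s-1,j}}}{\sqrt{\tilde V_j}+\lambda_T}.$$

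By (12), $\|a_i-a_s\|\le Ckc_1(d\delta)^{-1/2}$ on every path. The triangle inequality and (15) give

$$\Big\|\sqrt{V_{T,j}}-\sqrt{\tilde V_j}\Big\|_{L^8}\le\sqrt\delta\sum_{i=s}^T\|g_{i,j}-\tilde g_{i,j}\|_{L^8}\le C(k+1)^2c_1d^{-1/2}.$$

Both $V_{T,j}$ and $\tilde V_j$ are at least $\beta_2^{k+1}V_{s-1,j}$. On $\mathcal E_{s-1,j}$, apply Hölder's inequality with (15) and (16). On its complement, use $|F_j|\le\omega_k^{-1/2}$. We obtain

$$\|F_j-\tilde F_j\|_{L^2}\le C(k+1)^2\beta_2^{-k}(c_1+\delta)d^{-1/2}.$$

Also, (17), (18) and Cauchy–Schwarz give $\mathbb E|(a_T-a_s)^\top F|\le Ck\beta_2^{-k/2}L\eta d$. Since $\|a_s\|\le3/2$,

$$\big|\mathbb E[a_T^\top F]-\mathbb E[a_s^\top\tilde F]\big|\le C(k+1)^2\beta_2^{-k}(c_1+\delta).\tag{19}$$

**Step 3: mean descent.** The query $v_s$ is independent of $(a_s,R_j,\mathcal E_{s-1,j})$, so Lemma 6 applies to $\mathbb E[a_{s,j}\tilde F_j]$. By (16) and Cauchy–Schwarz, its negative terms sum over $j$ to at most $C\beta_2^{-k/2}\delta^m\sqrt d$. This is at most $C\beta_2^{-k/2}\sqrt{c_0}$ in the balanced case. These terms are absent in the sign-symmetric case.

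We keep the positive terms only for $k=0$, where $R_j=\beta_2V_{T-1,j}$. With $V_{-1}=0$, define the $\mathcal F_t$-measurable event

$$\mathcal G_t=\{\beta_2^{2n}\max_jV_{t-1,j}\le A_t^2\}.$$

On $\mathcal G_t$ we have $\mathbb EV_{T-1,j}\le C$. Markov's inequality and Lemma 7 give $\Pr(c\le V_{T-1,j}\le C)\ge1/2$, with this event contained in $\mathcal E_{T-1,j}$. On it, the positive term in Lemma 6 is at least $c\,a_{T,j}^2$ for small $\delta_0$.

By (14), $\sum_j|a_{T,j}^2-a_{t,j}^2|\le Cc_1$, and $a_t$ is a fixed unit vector under the conditioning. The positive terms thus have total expectation at least $c\mathbf 1_{\mathcal G_t}-Cc_1$.

Sum over lags using (13), (19) and $1/2\le\varrho_T\le C$. For a constant $c_2>0$,

$$\mathbb E[a_T^\top U_T]\ge c_2\mathbf 1_{\mathcal G_t}-C(\sqrt{c_0}+c_1+\delta_0).$$

By (18), $L\eta\,\mathbb E\|U_T\|^2\le Cc_1$. Choose $c_0,c_1,\delta_0$ small, apply the smoothness inequality, and undo the scaling. On $\{t<\tau_\zeta\}$,

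$$\mathbb E[f(w_{t+2n+1})-f(w_{t+2n})\mid\mathcal F_t]\le-c_2\eta A_t\big(\mathbf 1_{\mathcal G_t}-\tfrac14\big).\tag{20}$$

**Step 4: summation.** For a finite horizon $J$, put $\Sigma=\sum_{t<J}\mathbb E[A_t;\,t<\tau_\zeta]$, which is finite by (12). On $\mathcal G_t^c$,

$$A_t\le Q^{-8}\sum_{k<t}\sqrt{\omega_k}\,\|g_{t-1-k}\|.$$

We have $\sum_k\sqrt{\omega_k}\le2\delta^{-1/2}$, and $\mathbb E[\|g_s\|\mid\mathcal F_s]\le C\sqrt d\,A_s$ on $\{s<\tau_\zeta\}$. Hence the events $\mathcal G_t^c$ contribute at most $CQ^{-7}\Sigma\le\Sigma/4$ to $\Sigma$.

Summing (20) over $t<J\wedge\tau_\zeta$ gives

$$\tfrac12c_2\eta\Sigma\le\mathbb Ef(w_{2n})-\inf f.$$

We may assume $A_0>\zeta$. Then (14) and $A_0^2\le2L\Delta$ bound the right side by $3\Delta$. Since $\Sigma\ge\zeta\,\mathbb E[J\wedge\tau_\zeta]$, letting $J\to\infty$ proves (9). □

## C PROOF OF THE PRESCRIBED RESPONSE

We use (11) in two cases.

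- **Long memory:** $N=\ell=2m+1$, and $\delta$ is small.
- **Fixed memory:** $\ell=1$, $N\ge\max\{K,5\}$ is odd, and $\beta_2$ is arbitrary.

In both cases $N+\ell-1\ge\max\{K,4\}$. We take $h_*\le1/2$, so that $d\ge4$.

Let $\mathsf R=I-2\mathsf n\mathsf n^\top$ be the reflection with $\mathsf Re_1=e$, taking $\mathsf n=0$ if $e=e_1$. Let $D$ be the law of $v=\mathsf Ry$.

### C.1 Legal laws and a coupling

**Lemma 10.** *Conditionally on each pairing $\pi$, the law of $y$ belongs to $\mathcal C_K$. Hence $D\in\mathcal C_K$. There is a coupling with $y^\circ\sim D^\circ$, independent of $\pi$, with these properties:*

- *$y$ and $y^\circ$ have the same radii and the same first pair;*
- *each other pair agrees with probability at least $1-\vartheta$;*
- *$\mathbb E[x^\top(y-y^\circ)]^2\le8\vartheta$ for every unit $x$.*

*Proof.* Fix $\pi$. Under $D^\circ$, the angles, one per pair, are independent and uniform. They are also independent of the radii and of any unpaired coordinate. Each factor in (11) is at least $1-\vartheta$ and has mean one in its own angle. So (11) is a probability density.

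Expand the product. Every term other than 1 contains either frequency $\ell$ in the first plane and frequency $N$ in one other plane, or frequency $N$ in two other planes. A monomial is orthogonal to frequency $k$ in a plane unless its degree in that plane is at least $k$. Thus all moments of degree below $N+\ell$ match those of $D^\circ$. In particular, the first and last conditions in (5) hold.

Now condition also on the radii, the first pair and the unpaired coordinate. The remaining pairs are independent, and they are centered because $N\ge3$. A centered variable $W$ with $|W|\le s$ satisfies

$$\mathbb Ee^W\le\cosh s\le\frac1{2\pi}\int_0^{2\pi}e^{\sqrt2s\cos\phi}\,d\phi,$$

where the second inequality follows from $(2k)!\ge2^kk!^2$. Apply this to $W=x_jy_j+x_{j'}y_{j'}$ for each remaining pair. We get $\mathbb Ee^{x^\top y}\le\mathbb E_{D^\circ}e^{\tilde x^\top y}$ for a vector with $\|\tilde x\|\le\sqrt2\|x\|$. The even moments of a spherical coordinate are at most the Gaussian ones, so this is at most $e^{\|x\|^2}$. Mixing over $\pi$ and reflecting preserve this bound and the matched moments.

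Under the same conditioning, couple each remaining angle with a uniform angle, independently across pairs, so that they agree with probability at least $1-\vartheta$. The pair differences are independent and centered. Since $\mathbb Er_j^2=2$, their second moments sum to at most $8\vartheta\|x\|^2$. □

### C.2 Reduction to one Fourier coefficient

In both cases, $G_j$ is $C$-Lipschitz for all sufficiently small $\vartheta$. For long memory, this is Lemma 8.

For fixed memory, the coupling gives $\Pr(|x^\top y|\le s)\le Cs+8\vartheta/s^2$ for unit $x$, because the marginals of $D^\circ$ have uniformly bounded densities. Choose $s$, and then an upper bound on $\vartheta$, so that $\Pr(|X_j|\le s^2)\le\beta_2$. Considering the first lag whose input exceeds $s^2$ in absolute value gives

$$\mathbb E\Big(\sum_l\omega_lX_{j,l}^2\Big)^{-1/2}\le\delta^{-1/2}s^{-2}\sum_{l\ge0}\beta_2^{l/2}.$$

Stochastic domination, as in Lemma 8, gives the Lipschitz bound.

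Fix a unit vector $u$ with $\rho=e^\top u\ge\alpha$. Put $\bar u=\mathsf Ru$, so that $\bar u_1=\rho$. Let $Y=v^\top u=\bar u^\top y$ and $Y^\circ=\bar u^\top y^\circ$. Define

$$\iota_1=1,\qquad\iota_j=|\mathsf n_j|+|\bar u_j|+d^{-1/2}\quad(j\ge2).$$

Then $\sum_j\iota_j^2\le10$ and $|u_j|\le2\iota_j$.

For $j\ge2$, let $\mathcal J_j$ be the event that $j$ is paired with an index other than 1. Set $Y_j=Y-\bar u_jy_j-\bar u_{j'}y_{j'}$ on $\mathcal J_j$, and $Y_j=0$ otherwise. Set $r_j=0$ if $j$ is unpaired.

By symmetry of the pairing, $\Pr(\mathcal J_j^c)\le2/(d-1)$, and each possible partner has probability at most $1/(d-2)$. Conditional isotropy gives $\|Y-Y_j\|_{L^2}\le C\iota_j$. Since $v_j=y_j-2\mathsf n_j\mathsf n^\top y$,

$$\mathbb E|X_j-y_jY_j|\le C\iota_j,\qquad\|Y_j-Y^\circ\|_{L^2}\le C(\iota_j+\sqrt\vartheta).\tag{21}$$

On $\mathcal J_j$, integrate $G_j(y_jY_j)=G_j(r_jY_j\cos\phi_j)$ over $\phi_j$ against its factor in (11). The constant term contributes zero because $G_j$ is odd. The term $\cos N\phi_{j'}=\pm\sin N\phi_j$ contributes zero because the integrand is even in $\phi_j$. With (21), this gives

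$$H_{D,j}(u)=\frac\vartheta2b_jJ_j+O(\iota_j),\qquad J_j=\mathbb E\big[\cos(\ell\phi_1)\,\widehat{(G_j)}_N(r_jY_j)\big].\tag{22}$$

The next two subsections find $\vartheta,\iota_*\in(0,1)$, a number $\chi_0>0$ and a bounded function $\chi$ such that, for $\rho\in[\alpha,1]$,

$$(-1)^{(N-1)/2}\chi(\rho)\ge\chi_0,\qquad|J_j-\chi(\rho)|\le\tfrac\alpha2|\chi(\rho)|\quad\text{whenever }\iota_j\le\iota_*.\tag{23}$$

The numbers $\vartheta,\iota_*,\chi_0$ do not depend on $d,e,b,u$. For long memory, $\vartheta$ and $\iota_*$ are also independent of $\delta$, and $\chi_0=c\,\delta^m$.

*Proof of Proposition 2, given (23).* The Lipschitz bound gives $|H_{D,j}(u)|\le C$. So a coordinate with $\iota_j>\iota_*$ differs from $\frac\vartheta2b_j\chi(\rho)$ by at most $C\iota_j/\iota_*$. Applying (22) and (23) to the other coordinates yields

$$\Big\|H_D(u)-\frac\vartheta2\chi(\rho)b\Big\|\le\frac\alpha2\cdot\frac\vartheta2|\chi(\rho)|\,\|b\|+\frac C{\iota_*}.$$

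Take $b=(-1)^{(N-1)/2}h/\|h\|_\infty$. Then $\chi(\rho)b$ is a positive multiple of $h$. The second error term is at most the first when $\|h\|_\infty\le\alpha\vartheta\iota_*\chi_0/(4C)$. This proves (10) and the stated size of $h_*$. □

### C.3 Long memory

Polynomials in $\cos\phi$ of degree below $N$ are orthogonal to $\cos N\phi$, and $\cos^N\phi\cos N\phi$ has mean $2^{-N}$. Matched fourth moments give $\nu_j=1+O(u_j^2+1/d)$. Lemma 8 and (21) therefore yield

$$J_j=2^{-N}\binom{-1/2}{m}\delta^m\Big(\mathbb E\big[\cos(N\phi_1)\,r_j^N(Y^\circ)^N;\mathcal J_j\big]+O(\iota_j+\sqrt\vartheta+\sqrt\delta)\Big).$$

The remaining expectation involves only $\pi$ and $y^\circ$. When we integrate over $\phi_1$, only the term $(\rho y_1+\bar u_{1'}y_{1'})^N$ of $(Y^\circ)^N$ survives. It contributes $2^{-N}r_1^N\operatorname{Re}(\rho+\mathrm i\bar u_{1'})^N$. Also $\mathbb E\bar u_{1'}^2\le1/(d-1)$. Hence

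$$J_j=\chi(\rho)+O\big(\delta^m(\iota_j+\sqrt\vartheta+\sqrt\delta)\big),\qquad\chi(\rho)=4^{-N}\binom{-1/2}{m}\mathfrak r\,\delta^m\rho^N,$$

where $\mathfrak r=\mathbb E_{D^\circ}\big[(y_1^2+y_2^2)^{N/2}(y_3^2+y_4^2)^{N/2}\big]$.

Jensen's inequality and the moment bounds give $1\le\mathfrak r\le C$. The binomial coefficient has sign $(-1)^m$. Choosing $\iota_*$, $\vartheta$ and $\delta_0$ small proves (23).

### C.4 Fixed memory

Let $\xi_1,\dots,\xi_5$ be independent standard Gaussians, and put $Y_\rho=\rho\xi_1+\sqrt{1-\rho^2}\,\xi_5$. Let $G_*$ be the function (6) formed from inputs distributed as $\xi_3\xi_5$. Define the continuous function

$$\chi(\rho)=\mathbb E\Big[\frac{\xi_1}{\sqrt{\xi_1^2+\xi_2^2}}\ \widehat{(G_*)}_N\Big(\sqrt{\xi_3^2+\xi_4^2}\;Y_\rho\Big)\Big].$$

The first factor is odd and strictly increasing in $\xi_1$. Given $Y_\rho$, the law of $\xi_1$ is symmetric about $\rho Y_\rho$. For $\rho>0$, the conditional mean of the first factor therefore has the strict sign of $Y_\rho$. By Lemma 5(c), the second factor has the strict sign of $(-1)^{(N-1)/2}Y_\rho$. Compactness of $[\alpha,1]$ gives the first part of (23).

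For the second part, it suffices to show that $J_j\to\chi(\rho_*)$ along every sequence of instances with $\iota_j\to0$, $\vartheta\to0$ and $\rho\to\rho_*$. Along such a sequence $d\to\infty$, and $\bar u_{1'},\bar u_j,\bar u_{j'}\to0$ in probability. A spherical vector is a Gaussian vector times a scalar that tends to one. Lemma 10 and (21) thus give

$$(y_1,y_{1'},y_j,y_{j'},Y_j)\ \Rightarrow\ (\xi_1,\xi_2,\xi_3,\xi_4,Y_{\rho_*}).$$

In particular, $X_j$ converges in law to $\xi_3\xi_5$. The second moments of $X_j$ are bounded, so the tails of the series $R_{j,k}$ are uniformly small in mean. Each $R_{j,k}$ therefore converges in law too.

Bounded convergence in (6) gives $G_j\to G_*$ pointwise. The common Lipschitz bound makes this convergence locally uniform, and $|G_j|\le B$. Hence $J_j\to\chi(\rho_*)$, which proves (23).

## D PROOFS FOR THE INITIALIZED DYNAMICS

In this appendix $d$, $\beta_1$, $\beta_2$ and a regular law $D$ are fixed. Constants may depend on all of them.

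### D.1 Pathwise averaging

We use a pathwise form of the averaging method of stochastic approximation (Benaïm, 1999). It requires neither square-summable steps nor a stable equilibrium.

Put $u_t=a_t/A_t$. Call a time $t$ *$\theta$-slow* if $A_t>0$ and, for all $s\ge0$,

$$\epsilon_s\le\theta A_t,\qquad\|g_s/A_t-v_sv_s^\top u_t\|\le\theta e^{\theta|s-t|}e^{\|v_s\|^2}.\tag{24}$$

**Lemma 11 (Averaging).** *For every $\varepsilon>0$ there are $\theta>0$ and an almost surely finite random variable $\Gamma$, neither depending on $f$, $w_0$ or the schedules, with the following property. Let $\mathcal Q$ be convex. If every $t\in[t_0,t_1)$ is $\theta$-slow and satisfies $-H_D(u_t)\in\mathcal Q$, then*

$$\operatorname{dist}\big(w_{t_1}-w_{t_0},\,(S_{t_1}-S_{t_0})\mathcal Q\big)\le\varepsilon S_{t_1}+\Gamma\eta_0 .$$

*Moreover, $H_D$ is continuous on the unit sphere.*

*Proof.* Extend the queries to a two-sided i.i.d. sequence. For a sequence of vectors $x=(x_s)_{s\in\mathbb Z}$, put

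$$\Psi_t(x,\lambda)=\frac{\sum_k\gamma_kx_{t-k}}{\sqrt{\sum_k\omega_kx_{t-k}^2}+\lambda},\qquad x_s^u=v_sv_s^\top u.$$

Each coordinate of $\Psi_t$ is bounded by $B$. By (5) and the law of large numbers, the matrices $\sum_k\omega_kv_{t-k,j}^2v_{t-k}v_{t-k}^\top$ are almost surely positive definite. The denominators of $\Psi_t(x^u,0)$ are therefore bounded below uniformly in $u$, and $\Psi_t(x^u,0)$ is continuous in $u$. So is its mean $H_D(u)$.

The expected modulus of continuity of $u\mapsto\Psi_t(x^u,0)$ tends to zero. Apply the mean ergodic theorem on a fine finite net of the sphere. This gives $n$ with

$$\mathbb E\sup_u\Big\|\frac1n\sum_{i=0}^{n-1}\Psi_i(x^u,0)-H_D(u)\Big\|<\varepsilon/2.$$

Let $E_t$ be the supremum of $\|n^{-1}\sum_{i=t}^{t+n-1}\Psi_i(x,\lambda_i)-H_D(u)\|$ over unit $u$, numbers $\lambda_i\in[0,\theta]$, and sequences satisfying

$$\|x_s-x_s^u\|\le\theta e^{\theta|s-t|}e^{\|v_s\|^2}\qquad(s\in\mathbb Z).$$

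Almost surely $\|v_s\|^2=o(|s|)$. As $\theta\to0$, these perturbations thus change the numerators and denominators by amounts that tend to zero uniformly. By bounded convergence we can fix $\theta$ with $\mathbb EE_0<\varepsilon$. Birkhoff's theorem then gives an almost surely finite $\Gamma_1$ such that

$$n\sum_{l<k}E_{ln}\le\varepsilon nk+\Gamma_1\qquad\text{for all }k.$$

Set $g_s=0$ for $s<0$. Once $\theta e^{\theta t}\ge1$, the second inequality in (24) also holds for all $s<0$.

For $t\in[t_0,t_1)$, put $h_t=H_D(u_{ln})$ if $t$ lies in a block $[ln,ln+n)\subset[t_0,t_1)$, and $h_t=H_D(u_t)$ otherwise. Apart from the factors $\varrho_t$, each sufficiently late full block contributes at most $nE_{ln}$ to $\sum(U_t-h_t)$. Early and incomplete blocks contain a bounded number of terms, and $\sum_t|\varrho_t-1|<\infty$. Therefore, with $\Gamma=\Gamma_1+C$,

$$\Big\|\sum_{t_0\le i<t}(U_i-h_i)\Big\|\le\varepsilon t+\Gamma\qquad(t\le t_1).$$

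Since the steps are nonincreasing, summation by parts gives

$$\Big\|\sum_{t_0\le t<t_1}\eta_t(U_t-h_t)\Big\|\le\varepsilon S_{t_1}+\Gamma\eta_0.$$

By convexity, $-\sum_{t_0\le t<t_1}\eta_th_t\in(S_{t_1}-S_{t_0})\mathcal Q$. □

### D.2 Escape along a cone

**Lemma 12 (Escape).** *Let $f$ be $L$-smooth and strongly convex. Let $h$ be a unit vector, $0<\alpha\le1/4$ and $r>0$, and put*

$$\Omega=\{w_0+sh+x:\ s\ge0,\ \|x\|\le r+2\alpha s\}.$$

*Suppose that on $\Omega$ the gradient is nonzero and its direction lies in a compact set $\mathcal U$ with $-H_D(\mathcal U)\subset\mathcal K(h,\alpha)$. Then ZO-Adam escapes on $f$ from $w_0$.*

*Proof.* The set $\Omega$ is closed and misses the minimizer, so $\|\nabla f\|\ge2\zeta$ on $\Omega$ for some $\zeta>0$. Let $\mathcal Q$ be the convex hull of $-H_D(\mathcal U)$. It is a compact subset of $\mathcal K(h,\alpha)$, which excludes zero. So there is $s_0>0$ such that every point of $\mathcal Q$ is within $\alpha s$ of $sh$ for some $s\ge s_0$.

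Apply Lemma 11 with $\varepsilon=\alpha s_0$. Smoothness and (12) give, for all times $i,t$,

$$\|g_i-v_iv_i^\top a_t\|\le L\|v_i\|^2\big(B\sqrt d\,\eta_0|i-t|+\mu_i\|v_i\|\big).$$

If the three schedules are small enough, every time with $w_t\in\Omega$ is therefore $\theta$-slow.

Work on the event $\{\Gamma\eta_0\le r\}$, whose probability tends to one as $\eta_0\to0$. If $w_0,\dots,w_{t-1}\in\Omega$, Lemma 11 gives $s\ge s_0$ with

$$\|w_t-w_0-sS_th\|\le2\alpha sS_t+r.$$

Thus $w_t\in\Omega$. By induction $\tau_\zeta=\infty$, and $\|w_t-w_0\|\ge s_0S_t/2-r\to\infty$. □

### D.3 Proof of Theorem 1(ii) and (iii)

Take $\alpha=1/(12\kappa)$ and $d\ge h_*^{-2}$. For small $\delta$ this condition is $d\ge C\delta^{-2m}$. For any fixed $\beta_2$, it holds in all large dimensions.

For $f\in\mathcal S_\kappa$, we will choose $h=\pm\mathbf 1/\sqrt d$ and a unit vector $e$ such that

$$e^\top\nabla f(w_0+sh)\ge4\alpha(A_0+Ls)\qquad(s\ge0).\tag{25}$$

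Strong convexity gives $h^\top\nabla f(w_0+sh)\ge h^\top a_0+Ls/\kappa$.

For the single law, take $e=h=\mathbf 1/\sqrt d$. Then (25) holds whenever $h^\top a_0>A_0/(2\kappa)$. This open set contains $w^*+sh$ for all $s>0$, where $w^*$ is the minimizer.

For an arbitrary $w_0\ne w^*$, choose the sign of $h$ so that $h^\top a_0\ge0$. Let $e$ be the direction of $u_0+2\kappa h$, a vector of norm at most $3\kappa$. Then (25) follows from

$$(u_0+2\kappa h)^\top\nabla f(w_0+sh)\ge A_0-Ls+2Ls.$$

In either case, take $r=2\alpha A_0/L$. At a point $w=w_0+sh+x$ of $\Omega$, the gradient differs from $\nabla f(w_0+sh)$ by at most $2\alpha(A_0+Ls)$. Its norm is at most $2(A_0+Ls)$. Hence

$$e^\top\nabla f(w)\ge2\alpha(A_0+Ls)\ge\alpha\|\nabla f(w)\|,$$

and in particular $\nabla f(w)\ne0$. Apply Proposition 2 to $e$ and $-h$. Then apply Lemma 12 with $\mathcal U=\{u:\|u\|=1,\ e^\top u\ge\alpha\}$. □

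### D.4 Proof of Theorem 3

Write $-\nabla f(w)=\sum_ip_iz_i$, with $p_i=|\varphi'(z_i^\top w)|>0$. Then

$$\alpha\sum_ip_i\le-\nabla f(w)^\top w^\circ\le\|\nabla f(w)\|\le\sum_ip_i .$$

Every gradient direction thus lies in $\mathcal U=\{u:\|u\|=1,\ -u^\top w^\circ\ge\alpha\}$. Apply Proposition 2 to $e=-w^\circ$ and $-h$. The convex hull $\mathcal Q$ of $-H_D(\mathcal U)$ is a compact subset of $\mathcal K(h,\alpha)$.

For both losses, $\log|\varphi'|$ is 1-Lipschitz. Therefore

$$\|\nabla f(w')-\nabla f(w)\|\le\alpha^{-1}\|\nabla f(w)\|\,(e^{\|w'-w\|}-1).$$

Monotonicity of the steps gives $|S_s-S_t|\le|s-t|S_t/t$ for $t\ge1$. Writing (1) as an average of directional derivatives, we obtain

$$\|g_s/A_t-v_sv_s^\top u_t\|\le\alpha^{-1}\|v_s\|^2\,xe^x,\qquad x=B\sqrt d\,|s-t|\frac{S_t}t+\mu_s\|v_s\|.$$

Fix $\theta>0$. As $t\to\infty$, both $S_t/t$ and $\sup_s\mu_se^{-\theta|s-t|/2}$ tend to zero. Uniformly in $s$, for large $t$,

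$$x\le o(1)\,e^{\theta|s-t|/2}(1+\|v_s\|),\qquad e^x\le e^{\theta|s-t|/2}e^{\|v_s\|\sup_i\mu_i}.$$

So every sufficiently late time is $\theta$-slow.

Apply Lemma 11 along a sequence $\varepsilon\downarrow0$. Almost surely $\operatorname{dist}(w_t/S_t,\mathcal Q)\to0$. The compact set $\mathcal Q$ excludes zero, and the direction of each of its points is within $2\alpha$ of $h$. □

### D.5 Proof of Theorem 4(b)

The moment generating function of $\xi$ is finite everywhere, so asymmetry forces a nonzero odd moment. Put $N=2m+1$ and $\mathfrak s=\mathbb E\xi^N$.

The product law is regular, since $\mathbb E[v_j^2(v^\top u)^2]=1+u_j^2(\mathbb E\xi^4-1)\ge1$. It is $m$-balanced, since $\mathbb EZ_j^k$ contains the factor $\mathbb E\xi^k$. Proposition 9 gives the convergence statement.

For divergence, take

$$u_1=2^{-1/2},\qquad u_j=(-1)^{m+1}[2(d-1)]^{-1/2}\quad(j\ge2).$$

Every monomial of degree $N$ has an odd exponent, so its mean is zero unless it is a pure $N$th power. For $j\ge2$ this gives

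$$\mathbb EZ_j^N=\mathfrak s^2\sum_{i\ne j}u_i^N=\mathfrak s^2\big(2^{-N/2}+O(d^{-1/2})\big).$$

By (7) and Lemma 8, we have $|H_{D,1}(u)|\le C$ and

$$H_{D,j}(u)=\binom{-1/2}{m}2^{-N/2}\mathfrak s^2\delta^m+O(\delta^{m+1/2}+d^{-1/2})\qquad(j\ge2),$$

with constants independent of $d$ and $\delta$. For small $\delta$, it follows that $u^\top H_D(u)\le C-c\sqrt d\,\delta^m$. This is negative once $d\delta^{2m}$ is large enough.

Put $h=-H_D(u)/\|H_D(u)\|$ and $\alpha=u^\top h/4>0$. Take $w_0=h$, $r=2\alpha$ and

$$f(w)=\tfrac12(u^\top w)^2+\tfrac\sigma2\|w\|^2 .$$

On the set $\Omega$ of Lemma 12, we have $u^\top w\ge\alpha\|w\|>0$. Since $\nabla f(w)=(u^\top w)u+\sigma w$, the gradient direction on $\Omega$ is within $2\sigma/\alpha$ of $u$. For small $\sigma>0$, continuity of $H_D$ shows that $-H_D$ maps this closed cap into $\mathcal K(h,\alpha)$. Lemma 12 completes the proof. □
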